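# Exact Separation of Estimation and Safety-Critical Control: From Quadratic Systems to Lie Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safety filter acting on noisy measurements needs the conditional law of the true state. For nonlinear systems this law is generally infinite-dimensional, and it is usually replaced by a Gaussian approximation. In this paper, we show that for several classes of continuous-time systems with white measurement noise, the approximation can be avoided by discarding a suitable part of the measurement. The result is a finite-dimensional *exact observer*: the law of the state given the observer's history is known in closed form, and the estimate is a fully observed controlled diffusion. This holds for a matched prior, under every bounded feedback of that history, while the estimate stays in a working region. We characterize exact observers and determine which Euclidean systems with additive noise and linear sensors admit Gaussian ones of fixed covariance. We construct exact observers for kinematic systems on Lie groups, including SE(2) and SE(3) with landmark sensors at any noise level, and for rigid-body dynamics under two matrix inequalities. They yield a barrier certificate with no linearization error. For kinematic systems we bound the cost of the discarded data at small noise. For a pointing constraint on SO(3) with isotropic noise and no fixed input bound, the cost in the risk exponent is zero.

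## I. Introduction

### A. Background and Motivation

A robot is safe when its true state is safe, but its controller sees only measurements. For linear Gaussian systems, two properties of the Kalman filter close this gap. The law of the estimation error is known exactly under any feedback, and the estimate is itself a controlled system driven by white noise. Together they reduce output-feedback design to state-feedback design [2].

Lin and Egerstedt [1] ask how the safety of the true state can be ensured when it evolves on a Lie group. Their stochastic control barrier function (CBF) constrains the conditional mean and variance of the barrier value. For linear systems with affine barriers, they obtain these moments and the resulting risk bound in closed form. On SE(2) and SE(3), the moments come from truncated Baker–Campbell–Hausdorff and Taylor expansions, and the controller is supported by simulation. Since a collision is a tail event, these truncations are hard to justify. This raises a question: can the exact linear theory hold on a Lie group?

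Finite-dimensional filters are rare [8], [9], which suggests that it cannot. However, a safety certificate does not have to condition on all the data. It only has to condition on what the controller uses, and the designer can choose this. We show that the right choice restores both properties of the Kalman filter for important nonlinear systems.

### B. Related Work

*1) Safety under State Estimation:* For linear systems, [3] combines a barrier on the Kalman estimate with a bound on the estimation error. For nonlinear systems, existing methods work with a Gaussian belief [4], [5], assume an error bound [6], or calibrate one from data [7]. They do not provide the exact conditional law.

*2) Filters and Observers on Lie Groups:* Projection filters [10] and matrix Fisher filters [11] approximate the posterior within a parametric family. For certain invariant filters, the error converges in distribution [12]. The kinematic observer in Section V is a gradient observer of the type studied in [13], [14], with added noise. What we prove about it is an exact Bayesian property under feedback.

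*3) Intertwined Processes:* Our mechanism is the intertwining of Markov processes [15], [16], which also underlies Brownian versions of Burke's theorem [17]. The closest work is that of Pal and Shkolnikov [18]. They characterize intertwinings of uncontrolled Euclidean diffusions by the second equation in (4) below, and Theorem III.1 is a controlled counterpart of their result. In their coupling, the second process has direct access to the state of the first. Here it must be built from a given noisy sensor and must work for all inputs. Choosing a measurement to simplify the conditional state is also an idea from quantum filtering [19].

### C. Contributions

All results concern continuous time and white measurement noise. Exactness assumes a matched prior and bounded inputs, and it lasts while the estimate stays in its working region.

- We give a necessary and sufficient condition for exactness (Theorem III.1), and a finite-time safety certificate whose constraint is affine in the input (Theorem III.2). Under a nondegeneracy condition, exactness forces the input vector fields to generate a finite-dimensional Lie algebra (Theorem III.3).
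- In Euclidean space with additive noise and a linear sensor, a Gaussian exact observer of fixed covariance requires an energy-preserving quadratic drift and a Riccati inequality. Under a constant-rank assumption, these conditions also suffice (Theorem IV.1).
- We construct exact observers for left-invariant kinematics with a compatible sensor. The group may be noncompact and the noise covariance is arbitrary (Theorem V.1). The construction extends to rigid-body dynamics with measured velocity, noise on the pose, and no pose-dependent forces, under two matrix inequalities (Theorem V.2).
- For kinematic systems with an isometric sensor, a compact safe set and small noise, the observer can emulate every sampled-data controller for a sensor weaker by an explicit factor, with an explicit loss in the risk exponent (Theorem VI.1). For a cone constraint on SO(3) with isotropic noise and no fixed input bound, it attains the optimal exponent (Theorem VI.2).

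We do not cover discrete-time measurements, or the world-frame position and pose sensors on SE(n) that are simulated in [1].

### D. Organization

Section II collects the tools. Section III develops exact observers and the safety certificate. Sections IV and V treat Euclidean space and Lie groups, respectively. Section VI bounds the cost of the discarded data, and Section VII concludes the paper.

## II. Preliminaries

### A. Probability

For a continuous local martingale $M$ with $M_0=0$, let $\mathcal E(M)=\exp(M-\frac12\langle M\rangle)$. The symbol $\circ$ denotes Stratonovich integration.

**Lemma II.1 (Girsanov's Theorem).** *Consider a stochastic differential equation driven by a Brownian motion $W$, and a second one in which $dW$ is replaced by $dW+b_t\,dt$. Suppose $b$ is a nonanticipating functional that is bounded while the solution stays in any compact set. Up to a bounded stopping time, and on the event of no explosion, the second law has density $\mathcal E(\int b^\top dW)$ with respect to the first.*

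This follows from the usual statement [20, Ch. VIII] by stopping at the exits from compact sets.

**Lemma II.2 (Liouville's Formula [21, Ch. 4]).** *On a manifold with a smooth volume, let $X_i$ be smooth divergence-free vector fields. Let $Y_t$ be measurable in $t$ and smooth in space, with $Y_t$ and its spatial derivatives locally bounded. The flow $\psi_t$ of*
$$dx=Y_t(x)\,dt+\sum_iX_i(x)\circ dW^i$$
*is almost surely a diffeomorphism from the open set of initial points that have not exploded onto its image. Its Jacobian is $\exp\int_0^t\operatorname{div}Y_r(\psi_r(x))\,dr$.*

### B. Lie Group

Let $\mathcal G$ be an $n$-dimensional Lie group with right Haar measure $dg$. We fix a basis $E_1,\dots,E_n$ of its Lie algebra and write $\xi^\wedge=\sum_i\xi_iE_i$. Lie algebra elements are identified with left-invariant vector fields. Their flows are right translations, so they are divergence-free. A superscript indicates the variable on which a field acts.

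**Lemma II.3 (Invariant Kernels).** *If $F$ is smooth and $F(ga,\mu a)=F(g,\mu)$ for all $a\in\mathcal G$, then*
$$X^gF=-X^\mu F,\qquad X^gY^gF=Y^\mu X^\mu F$$
*for all left-invariant fields $X,Y$.*

*Proof.* For the first identity, set $a=\mathrm{Exp}(tX)$ and differentiate at $t=0$. The second follows because fields acting on different variables commute. ∎

## III. Stochastic CBF with an Exact Observer

Consider a system on a manifold $\mathcal M$ with a smooth volume $dx$,
$$dx_t=X_0^{u_t}(x_t)\,dt+\sum_iX_i(x_t)\circ dW^i_t,\qquad dz_t=H(x_t)\,dt+dV_t,\tag{1}$$
where $X_0^u=f_0+\sum_{a=1}^mu_af_a$, $u\in\mathcal U\subset\mathbb R^m$, and $W,V$ are independent standard Brownian motions. The measurement noise level is absorbed into $H$. We assume that all data are smooth, that the noise fields $X_i$ are divergence-free, and that the state does not explode under bounded inputs. The generator and its adjoint are
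$$L^u=X_0^u+\tfrac12\sum_iX_i^2,\qquad L^{u*}p=-\operatorname{div}(pX_0^u)+\tfrac12\sum_iX_i^2p.$$

For $h\in C^2(\mathcal M)$, the safe set is $\mathcal C=\{h\ge0\}$. We put
$$\tau=\inf\{t:h(x_t)\le0\},\qquad P_{\rm exit}(T)=\mathbb P\{\tau\le T\}.$$

An *observer* has a state $\theta$ in a finite-dimensional manifold $\Theta$, called its working region, and it evolves by
$$d\nu_t=K(\theta_t)\,dz_t-k(\theta_t)\,dt+(I-KK^\top)^{1/2}(\theta_t)\,dV'_t,\tag{2}$$
$$d\theta_t=A_0^{u_t}(\theta_t)\,dt+\sum_jA_j(\theta_t)\circ d\nu_t^j.\tag{3}$$
Here $V'$ is an independent Brownian motion generated by the observer, $K$ and $k$ are continuous, and $KK^\top\preceq I$. The vector fields are smooth, and $A_0^u$ is affine in $u$. Thus (2) keeps selected components of the measurement and adds noise to them. We write
$$\mathcal A^u=A_0^u+\tfrac12\sum_jA_j^2,\qquad s(\theta,x)=K(\theta)H(x)-k(\theta).$$

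Let $\varpi$ be an independent random seed, and let $\mathcal F_t=\sigma(\varpi,\nu_r:r\le t)$. A *policy* is a bounded, progressively measurable, $\mathcal U$-valued functional of $(\varpi,\nu)$. Closed loops are understood in the weak sense. A *regular time* is a bounded $(\mathcal F_t)$-stopping time up to which $\theta$ stays in a fixed compact subset of $\Theta$.

**Definition III.1 (Exact Observer).** Let $p_\theta(x)$ be positive probability densities, smooth in $(\theta,x)$. The observer is *exact* for this family if, for every $\theta_0$ with $x_0\sim p_{\theta_0}$, every policy, and every regular time $\varsigma$:

- **(E1)** the conditional density of $x_\varsigma$ given $\mathcal F_\varsigma$ is $p_{\theta_\varsigma}$;
- **(E2)** up to time $\varsigma$, the process $\nu$ is an $(\mathcal F_t)$-Brownian motion.

These properties form a separation principle. By (E1), every running cost $c\ge0$ satisfies
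$$\mathbb E\int_0^\varsigma c(x_t,u_t)\,dt=\mathbb E\int_0^\varsigma\!\!\int c(x,u_t)\,p_{\theta_t}(x)\,dx\,dt.$$
By (E2), minimizing the right side is a fully observed control problem for (3).

**Theorem III.1.** *The observer is exact if and only if, for all $\theta$, $x$, $j$ and $u\in\mathcal U$,*
$$A_j\log p_\theta(x)=s_j(\theta,x),\qquad \mathcal A^up_\theta(x)=L^{u*}p_\theta(x).\tag{4}$$
*Here $A_j$ and $\mathcal A^u$ act on $\theta$, and $L^{u*}$ acts on $x$.*

*Proof.* By Lévy's characterization,
$$d\nu=s(\theta,x)\,dt+d\widetilde V,\tag{5}$$
where $(W,\widetilde V)$ is a Brownian motion.

Assume (4), and fix a regular time $\varsigma$. Let $\mathbb Q$ be the law under which $x_0,\varpi,W,\nu$ are independent and $\nu$ is a Brownian motion. By Lemma II.1 and nonexplosion, the closed-loop law up to $\varsigma$ has density $Z_\varsigma$ with respect to $\mathbb Q$, where $Z=\mathcal E(\int s^\top d\nu)$. In particular, $\mathbb E_{\mathbb Q}Z_\varsigma=1$.

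Put $\ell=\log p_\theta(x)$. Condition (4) gives
$$\mathcal A^u\ell=\frac{L^{u*}p}{p}-\frac{|s|^2}{2}=-\operatorname{div}X_0^u-X_0^u\ell+\frac12\sum_i\big(X_i^2\ell+(X_i\ell)^2\big)-\frac{|s|^2}{2}.$$
Define the vector field $Y_t=X_0^{u_t}-\sum_i(X_i\log p_{\theta_t})X_i$. Its divergence is $\operatorname{div}X_0^{u_t}-\sum_iX_i^2\ell$. Itô's formula under $\mathbb Q$ therefore yields
$$d\ell=d\log Z+\sum_iX_i\ell\,dW^i+\frac12\sum_i(X_i\ell)^2dt-\operatorname{div}Y_t\,dt.$$
Integrating, we obtain
$$Z_\varsigma\,p_{\theta_0}(x_0)=p_{\theta_\varsigma}(x_\varsigma)\;\mathcal E\Big(-\sum_i\int X_i\ell\,dW^i\Big)_\varsigma\exp\int_0^\varsigma\operatorname{div}Y_t(x_t)\,dt.\tag{6}$$

The right side of (6) contains no integral with respect to $\nu$. Condition on $(\varpi,\nu)$, so that $\theta$, $u$, $\varsigma$ and $Y$ become deterministic while $W$ remains Brownian. By Lemma II.1, the stochastic exponential changes the drift of $x$ to $Y_t$. By Lemma II.2, the last factor is then the Jacobian of the resulting flow $\psi_\varsigma$. For measurable $0\le\varphi\le1$, integrating over $x_0$ and changing variables gives
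$$\mathbb E_{\mathbb Q}[Z_\varsigma\varphi(x_\varsigma)\mid\varpi,\nu]=\mathbb E_W\int_{\operatorname{im}\psi_\varsigma}\varphi\,p_{\theta_\varsigma}\,dx\le\int\varphi\,p_{\theta_\varsigma}\,dx.\tag{7}$$

For $\varphi=1$, both sides have expectation one, so equality holds almost surely. Applying (7) to $\varphi$ and $1-\varphi$ then gives equality for every $\varphi$. The case $\varphi=1$ says that $(\varpi,\nu)$ has its $\mathbb Q$-law up to $\varsigma$, which is (E2). Bayes' rule gives (E1).

Conversely, assume exactness. Take a constant input and $\varphi\in C_c^\infty(\mathcal M)$, and put $\bar\varphi(\theta)=\int\varphi p_\theta\,dx$. Let $\varsigma$ be the minimum of $t$ and the exit time of $\theta$ from a compact neighborhood of $\theta_0$. By (E1),
$$\mathbb E\varphi(x_\varsigma)=\mathbb E\bar\varphi(\theta_\varsigma),\qquad \mathbb E[\nu^j_\varsigma\varphi(x_\varsigma)]=\mathbb E[\nu^j_\varsigma\bar\varphi(\theta_\varsigma)].$$
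Differentiate at $t=0$, using (1) and (5) on the left and (E2) on the right. This gives
$$\int(L^u\varphi)p_{\theta_0}\,dx=\mathcal A^u\bar\varphi(\theta_0),\qquad\int s_j\varphi\,p_{\theta_0}\,dx=A_j\bar\varphi(\theta_0).$$
Since $\varphi$ and $\theta_0$ are arbitrary, (4) follows. ∎

Next, we convert exactness into a bound on the exit probability of the true state. The argument is a supermartingale bound of Kushner's type [22], applied once to the estimate and once to the state.

**Theorem III.2.** *Let the observer be exact, with $x_0\sim p_{\theta_0}$. Let $\gamma>0$ and $\Lambda\ge0$ satisfy $L^ue^{-\gamma h}\le\Lambda e^{-\gamma h}$ on $\mathcal C$ for all $u\in\mathcal U$. Let $B\in C^2(\Theta)$ be such that $\{B\le1\}$ is compact and*
$$B(\theta)\ge\int\min\{1,e^{-\gamma h(x)}\}\,p_\theta(x)\,dx.\tag{8}$$
*Suppose that, for some $\alpha>0$ and $\delta\ge0$, the policy satisfies*
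$$\mathcal A^{u_t}B(\theta_t)\le-\alpha\,(B(\theta_t)-\delta)\tag{9}$$
*whenever $B(\theta_t)<1$. Then, for every $T$,*
$$P_{\rm exit}(T)\le(2+\Lambda/\alpha)B(\theta_0)+(\alpha+\Lambda)\,\delta\,T.\tag{10}$$

*Proof.* We may assume $B(\theta_0)<1$. Let $\varsigma$ be the minimum of $T$ and the first time at which $B(\theta_t)=1$. This time is regular. By (E2), (9) and Dynkin's formula,
$$\mathbb EB(\theta_\varsigma)+\alpha\,\mathbb E\int_0^\varsigma B(\theta_t)\,dt\le b:=B(\theta_0)+\alpha\delta T.$$
Hence $\mathbb P\{\varsigma<T\}\le b$.

Put $\varphi=\min\{1,e^{-\gamma h}\}$. It equals $e^{-\gamma h}$ before $\tau$ and equals one at $\tau$. Itô's formula, localization and Fatou's lemma give
$$\mathbb P\{\tau\le\varsigma\}\le\mathbb E\varphi(x_0)+\Lambda\,\mathbb E\int_0^\varsigma\varphi(x_t)\,dt.$$
By (E1) and (8), the right side is at most $B(\theta_0)+\Lambda b/\alpha$. Adding the two bounds proves (10). ∎

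Given a nominal input $\bar u_t$, we obtain the following safety filter.

---

**Control Synthesis with an Exact Observer:**
$$\operatorname*{arg\,min}_{u\in\mathcal U}\ \|u-\bar u_t\|^2\quad\text{s.t.}\quad\mathcal A^uB(\theta_t)\le-\alpha\,(B(\theta_t)-\delta).$$

---

This is a quadratic program when $\mathcal U$ is a polytope. As with any CBF, its feasibility is a requirement on $B$. The cumulant expansion of $-\gamma^{-1}\log\int e^{-\gamma h}p_\theta\,dx$ begins with the conditional mean of $h$ minus $\gamma/2$ times its conditional variance. Thus (8) plays the role of the moments in [1], without truncation and without sub-Gaussian proxies. If the initial density is only bounded by $Mp_{\theta_0}$, then (10) holds with an extra factor $M$.

Finally, we show that exactness leads to Lie groups. The argument follows Brockett's homomorphism principle for filters [23].

**Theorem III.3.** *Suppose $\mathcal U$ has nonempty interior and an exact observer exists. Suppose that for some $\theta_0,\dots,\theta_N$, the map $x\mapsto(\log(p_{\theta_i}(x)/p_{\theta_0}(x)))_{i=1}^N$ is an immersion. Then $f_1,\dots,f_m$ generate a Lie algebra of dimension at most $(N+1)\dim\Theta$.*

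*Proof.* Write $Y^*p=-\operatorname{div}(pY)$. Say that a field $Y$ on $\mathcal M$ is matched by a field $b$ on $\Theta$ if $Y^*p=bp$. Comparing coefficients of $u$ in (4) shows that each $f_a$ is matched. If $Y_1,Y_2$ are matched by $b_1,b_2$, then
$$[Y_1,Y_2]^*p=(Y_2^*Y_1^*-Y_1^*Y_2^*)p=[b_1,b_2]p.$$
So every $Y$ in the Lie algebra is matched. The linear map $Y\mapsto(Y^*p_{\theta_i})_{i=0}^N$ therefore has rank at most $(N+1)\dim\Theta$. If $Y$ is in its kernel, then $Y\log(p_{\theta_i}/p_{\theta_0})=0$ for all $i$, and so $Y=0$. ∎

If the fields $f_a$ are also complete, Palais' theorem [24] implies that the inputs act through a Lie group.

## IV. Exact Observers in Euclidean Space

Consider the system
$$dx=(f(x)+\mathsf Gu)\,dt+Q^{1/2}dW,\qquad dz=\mathsf Hx\,dt+dV\tag{11}$$
on $\mathbb R^n$, with constant matrices $\mathsf G$, $\mathsf H$ and $Q\succeq0$. Fix $\Sigma\succ0$ and a nonempty open set $\Theta\subset\mathbb R^n$. Let $F$ be the Jacobian of $f$, and define
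$$D(\mu)=Q+F(\mu)\Sigma+\Sigma F(\mu)^\top.\tag{12}$$

**Theorem IV.1.** *If (11) has an exact observer for the family $\mathcal N(\mu,\Sigma)$, $\mu\in\Theta$, then:*

*(a) $f$ is a polynomial of degree at most two, whose quadratic part $\mathsf q$ satisfies $x^\top\Sigma^{-1}\mathsf q(x)=0$ for all $x$;*

*(b) $0\preceq D(\mu)\preceq\Sigma\mathsf H^\top\mathsf H\Sigma$ for all $\mu\in\Theta$.*

*Conversely, suppose (a) and (b) hold and $D$ has constant rank. Then the observer with Itô form*
$$d\mu=\big(f(\mu)+\mathsf Gu-\Sigma\nabla\operatorname{div}f\big)dt+D(\mu)^{1/2}d\nu,\tag{13}$$
*$K=D^{1/2}\Sigma^{-1}\mathsf H^+$ and $k=K\mathsf H\mu$ is exact, where $\mathsf H^+$ is the pseudoinverse.*

*Proof.* Put $y=x-\mu$ and $P=\Sigma^{-1}$. Let $A$ be the matrix with columns $A_j$, let $a=AA^\top$, and write $\mathcal A^u=b^\top\nabla_\mu+\frac12\operatorname{tr}(a\nabla_\mu^2)$. Then
$$\mathcal A^up/p=y^\top Pb+\tfrac12y^\top PaPy-\tfrac12\operatorname{tr}(aP),$$
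$$L^{u*}p/p=y^\top P(f(x)+\mathsf Gu)-\operatorname{div}f(x)+\tfrac12y^\top PQPy-\tfrac12\operatorname{tr}(QP).$$
If these agree, then $(x-\mu)^\top Pf(x)-\operatorname{div}f(x)$ is a polynomial of degree at most two in $x$ for each $\mu\in\Theta$. Taking differences in $\mu$ shows that $f$ has degree at most two. The cubic term must then vanish, which gives (a).

Under (a), substitute
$$f(x)=f(\mu)+F(\mu)y+\mathsf q(y),\qquad\operatorname{div}f(x)=\operatorname{tr}F(\mu)+y^\top\nabla\operatorname{div}f.$$
The quadratic terms in $y$ agree exactly when $a=D$. The linear terms agree exactly when $b$ is the drift in (13). The constants then agree because $\operatorname{tr}(DP)=\operatorname{tr}(QP)+2\operatorname{tr}F$.

The first equation of (4) reads $A^\top P=K\mathsf H$ and $k=K\mathsf H\mu$. It implies $PDP=\mathsf H^\top K^\top K\mathsf H\preceq\mathsf H^\top\mathsf H$. Together with $D=a\succeq0$, this is (b).

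Conversely, constant rank makes $A=D^{1/2}$ smooth. Condition (b) gives $\ker\mathsf H\subset\ker(D^{1/2}P)$, so the stated $K$ satisfies $K\mathsf H=A^\top P$. It also gives $K^\top K\preceq I$. Theorem III.1 applies. ∎

For linear $f$ and equality on the right of (b), the process (13) is the stationary Kalman–Bucy estimate. Relaxing the Riccati equation to an inequality admits nonlinear systems.

Condition (a) says that the quadratic term conserves an energy, which also prevents explosion. It holds for the Lorenz system with $\Sigma=\lambda I$, and for Euler's rigid-body equations with $\Sigma=\lambda\mathbb I^{-1}$, where $\mathbb I$ is the inertia matrix. If $Q\succ0$ and $\Theta$ is bounded, then $D\succ0$ for small $\lambda$. Condition (b) then holds for every sufficiently accurate full-state sensor.

## V. Exact Observers on Lie Groups

### A. Kinematic Systems

The continuous-time counterpart of the pose dynamics in [1] is
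$$dg=g\,\big(u\,dt+Q^{1/2}\circ dW\big)^\wedge,\qquad dz=H(g)\,dt+dV,\tag{14}$$
with $Q\succeq0$. Its noise fields are $X_i=\sum_j(Q^{1/2})_{ji}E_j$. As the observer we take a copy of the system on an open set $\Theta\subset\mathcal G$,
$$d\mu=\mu\,\big(u\,dt+Q^{1/2}\circ d\nu\big)^\wedge.\tag{15}$$

**Definition V.1 (Isometric Sensor).** The sensor $H$ is *isometric* if
$$|H(ga)-H(\mu a)|=|H(g)-H(\mu)|\quad\text{for all }g,\mu,a\in\mathcal G,$$
and $e^{-\kappa|H|^2}$ is integrable for every $\kappa>0$.

We write $J(\mu)$ for the matrix with columns $E_iH(\mu)$.

**Theorem V.1.** *Let $\Phi$ be smooth with $e^{-\Phi}$ integrable, and put $\Phi_\mu(g)=\Phi(g\mu^{-1})$. The observer (2), (15) is exact for $p_\mu\propto e^{-\Phi_\mu}$ if and only if*
$$X_i\Phi_\mu(g)=[K(\mu)H(g)-k(\mu)]_i\quad\text{for all }i,\ g\in\mathcal G,\ \mu\in\Theta.\tag{16}$$
*In particular, let $H$ be isometric, and let $\kappa>0$ satisfy $\kappa^2JQJ^\top\preceq I$ on $\Theta$. Then the observer with $K=\kappa Q^{1/2}J^\top$ and $k(\mu)=K(\mu)H(\mu)$ is exact for*
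$$p_\mu(g)\propto\exp\Big(-\frac\kappa2|H(g)-H(\mu)|^2\Big).\tag{17}$$

*Proof.* By right invariance of $dg$, the normalizing constant does not depend on $\mu$. Lemma II.3 therefore applies to $p$ and gives
$$L^{u*}p=-(u^\wedge)^gp+\tfrac12\sum_i(X_i^g)^2p=(u^\wedge)^\mu p+\tfrac12\sum_i(X_i^\mu)^2p=\mathcal A^up.$$
It also gives $X_i^\mu\log p=X_i^g\Phi_\mu$. So (4) reduces to (16).

For an isometric sensor, the function $\Phi_\mu(g)=\frac\kappa2|H(g)-H(\mu)|^2$ depends only on $g\mu^{-1}$. Moreover,
$$X_i^g\Phi_\mu=-X_i^\mu\Phi_\mu=\kappa\,(X_iH(\mu))^\top(H(g)-H(\mu)).$$
This is (16), and the condition on $\kappa$ is equivalent to $KK^\top\preceq I$. ∎

Thus the error $g_t\mu_t^{-1}$ has the same conditional law whatever the past estimates and inputs were, and the estimate obeys the same stochastic equation as the state. A valid $\kappa$ exists for every relatively compact $\Theta$ and every noise level.

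For example, let $g=(R,r)\in\mathrm{SE}(3)$, and suppose that $N$ known landmarks $b_j$ are observed in the body frame:
$$H(g)=\sigma_z^{-1}\big(R^\top(b_j-r)\big)_{j=1}^N.$$
Replacing $g$ by $ga$ applies the rigid motion $a^{-1}$ to each observed point, so $H$ is isometric. If $Q=\operatorname{diag}(\sigma_R^2I,\sigma_r^2I)$ and all landmarks lie within distance $d$ of the estimated position, one may take
$$\kappa=\frac{\sigma_z}{\sqrt{N(\sigma_R^2d^2+\sigma_r^2)}}.$$
The construction is the same on SE(2). A nonholonomic constraint only restricts $\mathcal U$ and does not affect exactness.

### B. Mechanical Systems

We now include the body velocity $\xi\in\mathbb R^n$ in the state:
$$dg=g\,\big(\xi\,dt+Q_g^{1/2}\circ dW'\big)^\wedge,\qquad d\xi=(f(\xi)+\mathsf Gu)\,dt+Q^{1/2}dW,\tag{18}$$
where $W'$ and $W$ are independent. The sensor is $\mathbf H(g,\xi)=(H(g),\mathsf H\xi)$, with $H$ isometric and $\mathsf H$ invertible.

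We assume that $f$ and $\Sigma$ satisfy condition (a) of Theorem IV.1. This covers the Euler–Poincaré term $\mathsf q(\xi)=\mathbb I^{-1}\mathrm{ad}_\xi^\top\mathbb I\xi$ with any linear damping and $\Sigma=\lambda\mathbb I^{-1}$, because $\mathrm{ad}_\xi\xi=0$. With $D$ as in (12) and $\kappa>0$, define
$$\mathbf D=\begin{pmatrix}Q_g&\Sigma\\\Sigma&D(\hat\xi)\end{pmatrix},\qquad\mathbf S=\begin{pmatrix}\kappa J(\mu)^\top&0\\0&\Sigma^{-1}\mathsf H^{-1}\end{pmatrix}.$$

**Theorem V.2.** *Suppose $\mathbf D\succ0$ and $\mathbf S^\top\mathbf D\mathbf S\preceq I$ on an open set $\Theta$ of pairs $(\mu,\hat\xi)$. Then (18) has an exact observer for the product of (17) and $\mathcal N(\hat\xi,\Sigma)$.*

*Proof.* Let $p$ be the product density, and write $\partial_k=\partial/\partial\hat\xi_k$. The Gaussian factor satisfies $\xi_ip=(\hat\xi_i+\sum_k\Sigma_{ik}\partial_k)p$. By Lemma II.3, the term that couples pose and velocity in $L^{u*}p$ is
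$$-\sum_i\xi_iE_i^gp=\sum_i\hat\xi_iE_i^\mu p+\sum_{i,k}\Sigma_{ik}E_i^\mu\partial_kp.$$
The other terms were computed in the proofs of Theorems IV.1 and V.1. Hence $L^{u*}p=\mathcal A^up$ for
$$\mathcal A^u=\sum_i\hat\xi_iE_i^\mu+\sum_kb_k\partial_k+\frac12\sum_{i,k=1}^{2n}\mathbf D_{ik}\mathsf F_i\mathsf F_k.$$
Here $b$ is the drift in (13) evaluated at $\hat\xi$, and $\mathsf F=(E_1^\mu,\dots,E_n^\mu,\partial_1,\dots,\partial_n)$.

Put $A_j=\sum_i(\mathbf D^{1/2})_{ji}\mathsf F_i$. The operator $A_0^u=\mathcal A^u-\frac12\sum_jA_j^2$ is then a smooth vector field, affine in $u$. Finally,
$$\mathsf F\log p=\mathbf S\,\big(\mathbf H(g,\xi)-\mathbf H(\mu,\hat\xi)\big).$$
So the first equation of (4) holds with $K=\mathbf D^{1/2}\mathbf S$ and $k=K\mathbf H(\mu,\hat\xi)$. By hypothesis $K^\top K\preceq I$, and Theorem III.1 applies. ∎

If $Q_g,Q\succ0$ and $\Theta$ is relatively compact, the first inequality holds for small $\lambda$. The second then holds for small $\kappa$ and a sufficiently accurate velocity sensor. The gyroscopic terms are retained in full.

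## VI. Safety Cost of the Discarded Data

Exactness is useful only if the observer keeps the information that matters for safety. We therefore compare it with *raw policies*, which are bounded progressively measurable functionals of a seed and of the entire signal $z$. These include controllers that run the infinite-dimensional Bayesian filter. A raw policy is *sampled* if it is constant between the points of a finite time grid.

We consider (14) with $(Q,H)$ replaced by $(\epsilon^2Q,H/\epsilon)$, where $0<\epsilon\le1$ and $H$ is isometric. This scaling leaves $\kappa$ and $K$ unchanged. Put
$$\Delta=H(g)-H(\mu),\qquad\Phi_\mu(g)=\frac\kappa2|\Delta|^2.$$
The posterior is $e^{-\Phi_\mu/\epsilon^2}/m_\epsilon$. Its normalizer satisfies $1/m_\epsilon=O(\epsilon^{-n})$, because $\Phi_\mu$ vanishes to second order at $\mu$.

### A. General Tasks on Lie Groups

Assume that $H$ is a proper embedding, that $\Theta$ is relatively compact, and that $c^2I\preceq KK^\top\preceq I$ on $\Theta$ for some $c>0$. On SE(3), three noncollinear landmarks give a proper embedding, and $c$ exists when $Q\succ0$.

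The matrix $\Pi=K^+K$ is the orthogonal projection onto the tangent space of $H(\mathcal G)$ at $H(\mu)$. By Taylor's theorem and compactness, there is $\mathsf r>0$ such that
$$|(I-\Pi)\Delta|\le\frac{|\Delta|^2}{2\mathsf r}\quad\text{for all }g\in\mathcal G,\ \mu\in\Theta.\tag{19}$$
This is Federer's reach inequality [25]. Put $\Gamma_*=\kappa\mathsf r^2$.

**Theorem VI.1.** *Let $\mathcal C$ be compact, let $g_0\sim p_{\mu_0}$, and fix $T$ and $0<\Gamma<\Gamma_*$. Suppose $\Theta$ contains the compact set*
$$\Theta_0=\{\mu:\Phi_\mu(g)\le\Gamma\text{ for some }g\in\mathcal C\}.$$
*Let $\mathcal B$ be any failure event that is determined by $(g_t,u_t)_{t\le T}$ and contains $\{\tau\le T\}$. Suppose sampled raw policies for the sensor $cH/\epsilon$ achieve*
$$\limsup_{\epsilon\to0}\epsilon^2\log\mathbb P_{\rm raw}(\mathcal B)\le-\Gamma.$$
*Then policies based on the exact observer for the sensor $H/\epsilon$, with the same input constraints, achieve*
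$$\limsup_{\epsilon\to0}\epsilon^2\log\mathbb P(\mathcal B)\le-\Gamma\big(1-\sqrt{\Gamma/\Gamma_*}\big).$$

*Proof.* We run the raw policy on the synthetic signal
$$d\tilde z=\frac c\epsilon H(\mu)\,dt+cK^+d\nu+\big(I-c^2K^+K^{+\top}\big)^{1/2}d\beta,$$
where $\beta$ is a Brownian motion drawn from the seed. Since the raw policy is sampled, this defines a policy recursively over its grid. If $\mu$ leaves $\Theta$, any fixed input is applied.

Here $s=K\Delta/\epsilon$. Put $w=c(I-\Pi)\Delta/\epsilon$. By (5),
$$d\tilde z=\big(cH(g)/\epsilon-w\big)dt+d\widehat V,$$
where $(W,\widehat V)$ is a Brownian motion. Since $w^\top K^+=0$, we have $w^\top d\widehat V=w^\top d\beta$.

Let $\phi_t=\Phi_{\mu_t}(g_t)/\epsilon^2$. Let $\varsigma$ be the minimum of $\tau\wedge T$ and the first time at which $\phi_t\ge\Gamma/\epsilon^2$. Before $\varsigma$, the pair $(g,\mu)$ lies in $\mathcal C\times\Theta_0$. By Lemma II.3 the input terms cancel in Itô's formula, which gives
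$$d\phi=(\Psi-|s|^2)\,dt+s^\top(dW-d\widetilde V),\qquad\Psi=\sum_iX_i^2\Phi_\mu(g).\tag{20}$$
The fields $X_i$ here are the unscaled ones. Hence $|\Psi|\le\Psi_*$ before $\varsigma$, with $\Psi_*$ independent of $\epsilon$. By (20), $e^{\phi_t-\Psi_*t}$ is a local supermartingale up to $\varsigma$. Therefore
$$\mathbb P\{\varsigma<\tau\wedge T\}\le C_\epsilon e^{-\Gamma/\epsilon^2},\tag{21}$$
where
$$C_\epsilon=e^{\Psi_*T}\,\mathbb E[e^{\phi_0};g_0\in\mathcal C]=e^{\Psi_*T}\operatorname{vol}(\mathcal C)/m_\epsilon=O(\epsilon^{-n}).$$

Next, put $\mathcal B'=\mathcal B\cap\{\varsigma=\tau\wedge T\}$ and $Z=\mathcal E(\int w^\top d\beta)_\varsigma$. Under the measure with density $Z$, the signal $\tilde z$ is a true output of the sensor $cH/\epsilon$ up to $\varsigma$. On $\mathcal B'$, failure is already decided at $\varsigma$. Hence $\mathbb E[Z1_{\mathcal B'}]\le\mathbb P_{\rm raw}(\mathcal B)$. With $\eta=\sqrt{\Gamma/\Gamma_*}$ and $q=(1-\eta)/\eta$, Hölder's inequality gives
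$$\mathbb P(\mathcal B')\le\mathbb P_{\rm raw}(\mathcal B)^{1-\eta}\,(\mathbb EZ^{-q})^\eta.\tag{22}$$

It remains to bound $\mathbb EZ^{-q}$. Before $\varsigma$ we have $|\Delta|^2\le2\eta^2\mathsf r^2$, so (19) gives $|(I-\Pi)\Delta|^2\le\frac{\eta^2}{2}|\Delta|^2$. Since $|s|\ge c|\Pi\Delta|/\epsilon$, it follows that
$$\frac{q(q+1)}2|w|^2\le\frac{1-\eta}{2\eta^2}\cdot\frac{\eta^2}{2-\eta^2}|s|^2\le\frac{|s|^2}4.$$
Let $M=\mathcal E(\frac12\int s^\top(dW-d\widetilde V))$. By (20) and $\phi\ge0$,
$$\exp\Big(\frac14\int_0^\varsigma|s|^2dt\Big)\le M_\varsigma\,e^{(\phi_0+\Psi_*T)/2}.$$
Combining the last two displays yields
$$Z^{-q}\le\mathcal E\Big(-q\int w^\top d\beta\Big)_\varsigma M_\varsigma\,e^{(\phi_0+\Psi_*T)/2}.$$
The two stochastic exponentials are driven by independent Brownian motions, so their product is a nonnegative local martingale. Also, $Z=1$ when $g_0\notin\mathcal C$. Thus $\mathbb EZ^{-q}\le1+C_\epsilon$. Together with (21) and (22), this proves the claim. ∎

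The factor $c$ reflects the conditioning of $JQ^{1/2}$ over the working region. On $\mathrm{SO}(n)$ with isotropic noise and $H(g)$ proportional to $g^\top$, one can take $c=1$. The remaining loss comes from the curvature of $H(\mathcal G)$, and its relative size vanishes as $\Gamma\to0$.

### B. A Pointing Constraint on SO(3)

We now give a case in which neither the observer nor the certificate loses anything in the exponent. Take $\mathcal G=\mathrm{SO}(3)$ with its standard basis and Haar probability measure, $Q=I$, $H(g)=g^\top/\sqrt2$ and $\kappa=1$. Then $KK^\top=I$, so no noise is added, and (15) is a complementary filter [13]. Moreover, $\Phi(g)=1-\cos\vartheta(g)$, where $\vartheta$ is the rotation angle. For $0<\rho<\pi/2$, consider the cone constraint
$$h(g)=e_3^\top ge_3-\cos\rho.$$

**Theorem VI.2.** *Let $\Gamma=1-\cos\rho$.*

*(a) Let $\mu_0=I$ and $g_0\sim p_I$. There is an absolute constant $C$ such that the feedback $u=-(\mu-\mu^\top)^\vee/(2\epsilon^2)$ achieves*
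$$P_{\rm exit}(T)\le C\epsilon^{-7}(1+T)\,e^{-\Gamma/\epsilon^2}\quad\text{for all }T\ge0,\ \epsilon\le1.$$

*(b) For every $\Gamma'>\Gamma$ there are $T_0,\epsilon_0>0$ such that every raw policy, for every initial law, satisfies*
$$P_{\rm exit}(T_0)\ge\tfrac14e^{-\Gamma'/\epsilon^2}\quad\text{for all }\epsilon\le\epsilon_0.$$

*Proof.* (a) We apply Theorem III.2 with $\gamma=\epsilon^{-2}$ and $\mathcal U=\{|u|\le\epsilon^{-2}\}$. Write $\nabla=(E_1,E_2,E_3)$. Since $|\nabla h|\le1$ and $|\sum_iE_i^2h|\le2$, we may take $\Lambda=3\epsilon^{-4}$.

For $g=\tilde g\mu$,
$$h(g)\ge\Gamma-\Phi(\tilde g)-\sqrt{2\Phi(\mu)}\ge\Gamma-\Phi(\tilde g)-\Phi(\mu)/\epsilon^2-\epsilon^2/2.$$
So (8) holds for
$$B=\delta_0e^{\Phi(\mu)/\epsilon^4},\qquad\delta_0=e^{1/2-\Gamma/\epsilon^2}/m_\epsilon.$$
We have $\nabla\Phi=(\mu-\mu^\top)^\vee/2$, $|\nabla\Phi|=\sin\vartheta$ and $\sum_iE_i^2\Phi=1+2\cos\vartheta$. With $\alpha=1/(2\epsilon^2)$, this gives
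$$\mathcal A^uB=\alpha\big(1+2\cos\vartheta-\epsilon^{-4}\sin^2\vartheta\big)B.$$
If $\Phi(\mu)\ge2\epsilon^4$, the bracket is at most $-1$, because $\sin^2\vartheta=\Phi\,(1+\cos\vartheta)$. Otherwise the bracket is at most $3$ and $B\le e^2\delta_0$. So (9) holds with $\delta=4e^2\delta_0$, and (10) gives the claim.

(b) We use Le Cam's two-point method [26]. Condition on $g_0$ and the seed. Let $\bar g$ solve $\dot{\bar g}=\bar g\,u^\wedge$ with $\bar g_0=g_0$. It is a functional of $z$. The error $\tilde g=g\bar g^{-1}$ satisfies $d\tilde g=\tilde g(\epsilon\bar g\circ dW)^\wedge$.

Fix $\rho'\in(\rho,\pi/2)$ and a small $a>0$. Let $\vartheta_t$ rise linearly from $0$ to $a$ on $[0,1]$, and then solve $\dot\vartheta=\sin\vartheta$ until it reaches $\rho'$ at a time $T_0$. For $a$ small and $\rho'$ close to $\rho$,
$$\mathcal I:=\frac12\int_0^{T_0}(\dot\vartheta^2+\sin^2\vartheta)\,dt\le a^2+1-\cos\rho'<\Gamma'.$$

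Put $R_t^\pm=\mathrm{Exp}(\pm\vartheta_te_1^\wedge)$ and $S_t=(R_t^++R_t^-)/2$. By Girsanov's theorem, there are measures $\mathbb P^\pm$ under which
$$dW=\pm\epsilon^{-1}\dot\vartheta\,\bar g^\top e_1\,dt+dW^\pm,\qquad dz=\frac{\bar g^\top S_t}{\sqrt2\,\epsilon}\,dt+dV^\pm,$$
with $(W^\pm,V^\pm)$ Brownian. The drift of $z$ is the same bounded functional of $z$ in both cases. Hence $\bar g$ has the same law under $\mathbb P^+$ and $\mathbb P^-$.

Since $\int\bar g\,dW^\pm$ is Brownian, the $\mathbb P^\pm$-law of $\tilde g$ does not depend on the policy or on $g_0$. Under this law, $\tilde g\to R^\pm$ uniformly on $[0,T_0]$ in probability as $\epsilon\to0$. Furthermore,
$$\epsilon^2\log\frac{d\mathbb P^\pm}{d\mathbb P}=\frac12\int_0^{T_0}\Big(\dot\vartheta^2+\frac12\|\tilde g^\top-S\|_F^2\Big)dt+N^\pm,$$
where $N^\pm$ has $\mathbb P^\pm$-mean zero and variance $O(\epsilon^2)$. Since $\|(R^\pm)^\top-S\|_F^2=2\sin^2\vartheta$, the right side tends to $\mathcal I$ in probability, uniformly over policies and initial states.

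The vectors $R^+_{T_0}e_3$ and $R^-_{T_0}e_3$ make an angle $2\rho'$. Therefore at least one of the two events
$$\{e_3^\top R^\pm_{T_0}\bar g_{T_0}e_3\le\cos\rho'\}$$
always occurs. For one sign, its probability under the common law of $\bar g$ is at least $1/2$. For that sign and small $\epsilon$, with $\mathbb P^\pm$-probability at least $1/4$ we have both $h(g_{T_0})<0$ and $d\mathbb P^\pm/d\mathbb P\le e^{\Gamma'/\epsilon^2}$. Changing back to $\mathbb P$ proves (b). ∎

## VII. Conclusion

Discarding a suitable part of a continuous-time measurement can make a nonlinear estimation problem exactly finite-dimensional under feedback. This holds for invariant kinematics with isometric sensors and, under explicit matrix inequalities, for energy-preserving quadratic systems and rigid-body dynamics. For these systems, with a matched prior, the safety of the true state is certified by a barrier on the estimate alone. For kinematic systems at small noise we have bounded the cost of the discarded data, and for isotropic pointing on SO(3) this cost vanishes in the exponent. Whether exact observers that make use of a position-only sensor exist on SE(n) is left open.

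## References

[1] R. Lin and M. Egerstedt, "Stochastic control barrier functions under state estimation: From Euclidean space to Lie groups," arXiv:2601.16198, 2026.

[2] W. M. Wonham, "On the separation theorem of stochastic control," *SIAM J. Control*, vol. 6, 1968.

[3] J. Zhao, Z. Cai, and X. Yin, "Output-feedback safe control of discrete-time stochastic systems with chance constraints," arXiv:2604.12956, 2026.

[4] M. Vahs, C. Pek, and J. Tumova, "Belief control barrier functions for risk-aware control," *IEEE Robot. Autom. Lett.*, vol. 8, 2023.

[5] H. Paudel and J. Borquez, "Estimation-aware reachability," arXiv:2611.23830, 2026.

[6] D. E. J. van Wijk, T. G. Molnar, S. Coogan, M. Majji, A. D. Ames, and J. W. Burdick, "Output feedback backup control barrier functions: Safety guarantees under input bounds and state estimation error," arXiv:2604.19893, 2026.

[7] N. Jahanshahi and M. Chen, "Control barrier-value functions under partial observability: Safety guarantees via conformal prediction," arXiv:2608.13819, 2026.

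[8] V. E. Beneš, "Exact finite-dimensional filters for certain diffusions with nonlinear drift," *Stochastics*, vol. 5, 1981.

[9] M. Chaleyat-Maurel and D. Michel, "Des résultats de non existence de filtre de dimension finie," *Stochastics*, vol. 13, 1984.

[10] D. Brigo, B. Hanzon, and F. Le Gland, "A differential geometric approach to nonlinear filtering: The projection filter," *IEEE Trans. Autom. Control*, vol. 43, 1998.

[11] T. Lee, "Bayesian attitude estimation with the matrix Fisher distribution on SO(3)," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[12] A. Barrau and S. Bonnabel, "Intrinsic filtering on Lie groups with applications to attitude estimation," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[13] R. Mahony, T. Hamel, and J.-M. Pflimlin, "Nonlinear complementary filters on the special orthogonal group," *IEEE Trans. Autom. Control*, vol. 53, 2008.

[14] C. Lageman, J. Trumpf, and R. Mahony, "Gradient-like observers for invariant dynamics on a Lie group," *IEEE Trans. Autom. Control*, vol. 55, 2010.

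[15] L. C. G. Rogers and J. W. Pitman, "Markov functions," *Ann. Probab.*, vol. 9, 1981.

[16] P. Diaconis and J. A. Fill, "Strong stationary times via a new form of duality," *Ann. Probab.*, vol. 18, 1990.

[17] N. O'Connell and M. Yor, "Brownian analogues of Burke's theorem," *Stochastic Process. Appl.*, vol. 96, 2001.

[18] S. Pal and M. Shkolnikov, "Intertwining diffusions and wave equations," arXiv:1306.0857, 2013.

[19] R. I. Karasik and H. M. Wiseman, "How many bits does it take to track an open quantum system?" *Phys. Rev. Lett.*, vol. 106, 2011.

[20] D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed. Springer, 1999.

[21] H. Kunita, *Stochastic Flows and Stochastic Differential Equations*. Cambridge Univ. Press, 1990.

[22] H. J. Kushner, *Stochastic Stability and Control*. Academic Press, 1967.

[23] R. W. Brockett, "Nonlinear systems and nonlinear estimation theory," in *Stochastic Systems: The Mathematics of Filtering and Identification and Applications*. Reidel, 1981.

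[24] R. S. Palais, "A global formulation of the Lie theory of transformation groups," *Mem. Amer. Math. Soc.*, no. 22, 1957.

[25] H. Federer, "Curvature measures," *Trans. Amer. Math. Soc.*, vol. 93, 1959.

[26] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
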